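# The Price of Blindness in Blind Regression: Statistical and Low-Degree Limits under $\ell_q$ Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind regression for an $n\times n$ matrix whose entries are a Lipschitz function of hidden row and column features, uniform on $[0,1]^d$. Each entry is observed with probability $p\ge(\log n)^2/n$, in noise of constant level. For every $2\le q<\infty$, we determine the minimax entrywise $\ell_q$ risk up to logarithmic factors. When $p=1$, hiding the features leaves the exponent of the risk unchanged if and only if $q\le d(d+1)$. We then prove a lower bound for estimators that are low-degree polynomials of the observations. It contains a regime governed by $np^2$, the overlap between two rows that drives collaborative filtering. A polynomial-time estimator matches this bound up to logarithmic factors, except when $d\ge4$, $2<q<d+2$ and $p>n^{(3-d)/(2d)}$ all hold. That case remains open. For mean squared error, the two terms in the guarantee of Li, Shah, Song and Yu can be replaced by their minimum plus the rate for known features. Polylogarithmic-degree estimators can improve on this by at most polylogarithmic factors.

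**Index Terms:** Blind regression, matrix estimation, latent variable model, collaborative filtering, minimax lower bounds, low-degree polynomials.

## I. Introduction

In blind regression, one estimates a matrix $A(u,i)=f(x_u,y_i)$ from a random subset of noisy entries, knowing neither the function $f$ nor the features $x_u,y_i$. Li, Shah, Song and Yu [1] analyzed nearest neighbor collaborative filtering in this model. For an $n\times n$ matrix, Lipschitz $f$, uniform features in $[0,1]^d$ and sampling probability $p$, their Corollary 2 gives

$$\mathrm{MSE}\lesssim (np)^{-\frac{2}{d+2}}+\sqrt{\frac{\log n}{np^2}}. \tag{1}$$

They note that an oracle with access to the features would attain $(n^2p)^{-1/(d+1)}$, and they leave open the question of lower bounds that reflect the features being hidden. They also point out that the rate-optimal estimators known in related models are not efficiently computable.

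### A. Our Contributions

We address both issues, for square matrices with uniform features, under the $\ell_q$ losses with $2\le q<\infty$. Hidden features cause errors that are large but rare, and the mean squared error can miss them. In this summary we ignore logarithmic factors.

First, the minimax $\ell_q$ risk is
$$(n^2p)^{-\frac1{2d+2}}+(np)^{-\frac{q+d}{q(d+2)}}.$$
The first term is the oracle rate, and the second is the price of blindness. For $p=1$, the second dominates exactly when $q>d(d+1)$.

Second, we prove a low-degree lower bound for all $d$, $p$ and $q$ in our setting. Its form changes at $q=d+2$. Below that point, for $d\ge3$ and sufficiently large $p$, it contains the rate
$$n^{-\frac{q-2}{2dq}}\,(np^2)^{-\frac1{2q}}.$$
This rate comes from a sparse signed block matrix with $\sqrt n$ row types and $\sqrt n$ column types.

Third, we give a polynomial-time estimator that matches the low-degree bound whenever $q=2$, or $q\ge d+2$, or $p\le n^{(3-d)/(2d)}$. This covers all $p$ and $q$ when $d\le3$. In the remaining case our upper and lower bounds differ.

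### B. Related Literature

*Minimax rates.* Squared-error rates for graphons and block matrices were obtained in [2], [3], [4]. The case $q=2$ of our minimax theorem is essentially contained in that line of work. To our knowledge, the rates for $2<q<\infty$ are new. Changes of exponent with $q$ are classical in regression over spatially inhomogeneous classes [5]. Here the class is homogeneous, and the change is caused by the hidden design.

*Efficient estimators.* For binary observations, singular value thresholding attains mean squared error $(np)^{-2/(d+2)}$ [6]. Two-sided nearest neighbors attain the oracle rate plus a term of order $(np^2)^{-1/2}$ [7]. Our upper bound for $q=2$ is therefore a combination of known rates, and Lemma 3 is a variant of the result of [7].

Our other neighbor rule compares rows through a maximum of linear statistics, as in [8], [9]. It first smooths each row, as Yu [10] does when the column features are known. We learn the smoothing matrix from the data. Our selection step follows the minimum distance method of Yatracos [11].

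*Computational lower bounds.* We use the cumulant bounds of Schramm and Wein [12]. The closest earlier result is that of Luo and Gao [13]. For fully observed Lipschitz graphons with $d=1$, it gives a low-degree mean squared error bound of order $n^{-3/4}$, against the upper bound $n^{-2/3}$. In the present model we obtain the matching exponent $2/3$.

The idea of conditioning on latent labels through the law of total cumulance is due to Even, Giraud and Verzelen [14]. They treat clustering and biclustering with Gaussian means, and they also find a change of behavior at $\sqrt n$ groups. Even [15] studies clustering of Gaussian mixtures with missing entries. These works concern recovery of labels, whereas we bound the $\ell_q$ error of the entries. Our block-diagonal example is a smooth, signed version of the planted submatrices of [16].

### C. Organization of the Paper

Section II gives the model and Section III the estimators. Section IV states the results, and Section V discusses them. The proofs are in the appendices.

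## II. Setup

### A. Our Model

Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent and uniform on $[0,1]^d$, and let $A(u,i)=f(x_u,y_i)$.

- **Latent function.** $|f|\le1$, and $f$ is $1$-Lipschitz for the maximum norm on $[0,1]^{2d}$.
- **Noise.** $Z=A+N$, where the entries of $N$ are i.i.d. and centered, with $\|N(u,i)\|_{\psi_2}\le2$. This includes standard Gaussian noise.
- **Masking.** $Z(u,i)$ is observed when $M(u,i)=1$, where the entries of $M$ are i.i.d. Bernoulli$(p)$.

The features, noise and mask are independent. Estimators may use $d$ and $p$. Throughout,
$$2\le q<\infty,\qquad \ell=\log n,\qquad np\ge\ell^2,\qquad \Delta=\frac{\ell}{np}.$$
The constants $c,C>0$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $d$ and $q$. We take $n$ sufficiently large in terms of $d$ and $q$.

### B. Problem Statement

For a matrix or submatrix $E$, write
$$\|E\|_q=\Big(\frac1{n^2}\sum_{u,i}|E(u,i)|^q\Big)^{1/q},\qquad \|E\|_\infty=\max_{u,i}|E(u,i)|.$$
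The inner product $\langle\cdot,\cdot\rangle$ is also normalized by $n^{-2}$. The Frobenius norm $\|\cdot\|_F$ and the operator norm $\|\cdot\|_{\rm op}$ are not normalized. The risk is
$$R_q(\hat A)=\sup\big(\mathbb E\|\hat A-A\|_q^q\big)^{1/q},$$
where the supremum is over $f$ and the noise law. Thus $R_2^2$ is the worst-case MSE.

An estimator has *degree at most $D$* if, for each fixed mask, every $\hat A(u,i)$ is a polynomial of degree at most $D$ in the observed entries. Its dependence on the mask is unrestricted. Failure at polylogarithmic degree is standard evidence of computational hardness [12], but it is not a proof of hardness for all efficient algorithms.

We write the oracle rate and an auxiliary quantity as
$$r_0=(n^2p)^{-\frac1{2d+2}},\qquad \eta^2=r_0^2+(np^2)^{-1/2}.$$

## III. Algorithm

### A. General Form

Our estimators control the number of errors of each size. To express this, define the symmetric convex sets
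$$\mathcal K(t,r)=\{E_1+E_2:\ \|E_1\|_\infty\le t,\ \|E_2\|_2\le r\}.$$
We compute several pilot estimates $\hat A_j$, each with a tolerance $(t_j,r_j)$. We then *merge* them by returning any $\hat A$ with entries in $[-1,1]$ such that $\hat A-\hat A_j\in\mathcal K(t_j,r_j)$ for every $j$. If any program below is infeasible, we return zero.

If $\hat A_j-A\in\mathcal K(t_j,r_j)$ for all $j$, then $A$ is feasible for the merge, and
$$\hat A-A\in\mathcal K(2t_j,2r_j)\quad\text{for all }j. \tag{2}$$

Put $Y(u,i)=M(u,i)Z(u,i)/p$. Split the rows into halves $U,V$ and the columns into halves $I,J$. We describe each pilot on one of the four blocks. Exchanging the halves gives the other three.

For an integer scale $k$, put $b=\lfloor nk^{-d}/8\rfloor$. Let $\mathcal W_I$ be the set of probability vectors on $I$ with entries at most $1/b$. Let $\mathcal S_I$ be the set of doubly stochastic $I\times I$ matrices with entries at most $1/b$. We use the same notation for the other halves.

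Let $k_0$ and $k_1$ be the largest powers of two satisfying
$$k_0^{2d+2}\Delta\le1,\qquad k_1^{d+2}\Delta\le1,$$
and let $k_2=\lfloor1/r_0\rfloor$. The constants $C_1,\dots,C_4$ below are sufficiently large.

### B. Neighbors from Learned Column Averages

**Algorithm 1** (at scale $k$).

1. Find $Q\in\mathcal S_I$ satisfying one of two rules.
   - *Spectral rule:* $Y_{UI}(\mathrm{Id}-Q)=E_1+E_2$, with $\|E_1\|_\infty\le C_1/k$ and $\|E_2\|_{\rm op}\le C_1n\sqrt\Delta$.
   - *Exhaustive rule:* $|\alpha^\top Y_{UI}(\mathrm{Id}-Q)\beta|\le C_1/k$ for all $\alpha\in\mathcal W_U$ and $\beta\in\mathcal W_I$.
2. Form the *smoothed matrix* $Y_{VI}Q$. Call $u,v\in V$ neighbors if their rows in this matrix differ by at most $C_2/k$ in every coordinate.
3. For $(u,j)\in V\times J$, form the *neighbor average* of $Y(v,j)$ over the neighbors $v$ of $u$.

### C. Neighbors from Overlaps

**Algorithm 2** (at scale $k_2$). If $np^2<C_3\ell$, return zero. Otherwise:

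1. For distinct $u,v\in V$, let $\mathrm{dis}(u,v)$ be the average of $(Z(u,i)-Z(v,i))^2$ over their commonly observed columns $i\in I$. This is the dissimilarity of [1].
2. Minimize $\sum_{u\ne v}P(u,v)\,\mathrm{dis}(u,v)$ over $P\in\mathcal S_V$ with zero diagonal.
3. Obtain $P'\in\mathcal S_J$ in the same way, comparing the columns in $J$ on the rows in $U$. Return $PY_{VJ}P'^\top$.

### D. Selection among Block Matrices

**Algorithm 3** (at scale $k_2$). Put $\tau=C_4\sqrt\ell\,r_0$.

1. For every labeling of all rows and columns by $\{1,\dots,k_2^d\}$, form a candidate $B$ on $V\times J$. Its $(u,j)$ entry is the average of $Y$ over the positions in $U\times I$ with the same pair of labels, clipped to $[-1,1]$. Empty averages are zero.
2. Let $\mathcal G$ consist of the entrywise soft thresholds $\operatorname{sign}(B-B')(|B-B'|-2\tau)_+$, over all pairs of candidates.
3. Return a candidate $B$ such that
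$$|\langle Y_{VJ}-B,G\rangle|\le\tau\|G\|_1+C_4\big(\sqrt\Delta\,\|G\|_2+\Delta\big)\quad\text{for all }G\in\mathcal G. \tag{3}$$

### E. The Two Estimators and Their Complexity

| Pilot | Tolerance $(t,r)$ | Merged into |
|---|---|---|
| Smoothed matrix, spectral rule, each dyadic $k\in[k_0,k_1]$ | $(C/k,\ C\sqrt{k^d\Delta})$ | $\hat A^{\rm poly}$ |
| Neighbor average, spectral rule, $k=k_0$ | $(C/k_0,\ 0)$ | $\hat A^{\rm poly}$ |
| Algorithm 2 | $(0,\ C\sqrt\ell\,\eta)$ | $\hat A^{\rm poly}$ |
| Neighbor average, exhaustive rule, $k=k_1$ | $(C/k_1,\ 0)$ | $\hat A^{\rm opt}$ |
| Algorithm 3 | $(3\tau,\ C\sqrt\Delta)$ | $\hat A^{\rm opt}$ |

Computing $\hat A^{\rm poly}$ requires $O(\log n)$ linear and semidefinite programs of polynomial size. Our inequalities tolerate a sufficiently small inverse-polynomial error in their solutions, so $\hat A^{\rm poly}$ runs in polynomial time. The estimator $\hat A^{\rm opt}$ uses exhaustive search.

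## IV. Main Results

### A. Theorem Statements

All statements are under the assumptions of Section II.

**Theorem 1 (Minimax risk).** Let
$$\phi_q=r_0+(np)^{-\frac{q+d}{q(d+2)}}.$$
Every estimator has $R_q(\hat A)\ge c\,\phi_q$, even for standard Gaussian noise. Moreover, $R_q(\hat A^{\rm opt})\le C\sqrt{\log n}\;\phi_q$.

For the computational results, define
$$
\psi_q=\begin{cases}
r_0+\min\Big\{(np)^{-\frac1{d+2}},\ n^{-\frac{q-2}{2dq}}(np^2)^{-\frac1{2q}}\Big\},&2\le q<d+2,\\[2mm]
(np)^{-\frac{q+d}{2q(d+1)}},&q\ge d+2.
\end{cases}
$$

**Theorem 2 (Low-degree lower bound).** For every $D\ge1$, every estimator of degree at most $D$ satisfies
$$R_q(\hat A)\ge c\,(D\log n)^{-20}\,\psi_q,$$
even for standard Gaussian noise.

**Theorem 3 (Polynomial-time upper bound).** If $q=2$, or $q\ge d+2$, or $p\le n^{(3-d)/(2d)}$, then
$$R_q(\hat A^{\rm poly})\le C(\log n)\,\psi_q.$$
For $2\le q<d+2$, with no further condition on $p$,
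$$R_q(\hat A^{\rm poly})\le C(\log n)\min\Big\{(np)^{-\frac1{d+2}},\ n^{-\frac{q-2}{2dq}}\,\eta^{2/q}\Big\}. \tag{4}$$

### B. Implications

Setting $q=2$ shows how far (1) can be improved.

**Corollary 1 (Mean squared error).** For every $d$, the rate
$$(n^2p)^{-\frac1{d+1}}+\min\Big\{(np)^{-\frac2{d+2}},\ \frac1{\sqrt{np^2}}\Big\}$$
is attained in polynomial time and is a lower bound for estimators of polylogarithmic degree, both up to polylogarithmic factors.

With known features, block averaging attains $\sqrt\ell\,r_0$ for every $q$ (see the proof of Lemma 4). The lower bound $cr_0$ in Appendix B also holds with known features. Comparing the two terms of $\phi_q$ gives the following.

**Corollary 2 (The price of blindness).** For $p=1$, the minimax risks with hidden and with known features have the same exponent if and only if $q\le d(d+1)$.

For example, take $d=3$ and $p=1$. The rates, up to logarithmic factors, are as follows.

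| | $2\le q\le5$ | $5\le q\le12$ | $q\ge12$ |
|---|---|---|---|
| Known features | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| Hidden features | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-(q+3)/(5q)}$ |
| $\hat A^{\rm poly}$ and the low-degree bound | $n^{-(q+1)/(6q)}$ | $n^{-(q+3)/(8q)}$ | $n^{-(q+3)/(8q)}$ |

All three rows agree at $q=2$. The last is polynomially larger than the minimax risk for every $q>2$.

## V. Discussion

### A. Intuition

The following heuristic explains $\psi_q$. A Lipschitz function can encode $K\asymp\lambda^{-d}$ row types and column types at amplitude $\lambda$. If a fraction $\rho\in[1/K,1]$ of the blocks is nonzero, then missing this structure costs $\lambda\rho^{1/q}$.

The structure escapes spectral methods when $\lambda^2\rho\lesssim K/(np)$. It escapes pairwise comparison of rows when $\lambda^2\rho\lesssim(np^2)^{-1/2}$. The two conditions coincide at $K=\sqrt n$. Maximizing the cost under both leads to $\rho=1/K$, to $\rho=1$, or to $K=\sqrt n$. These are the three examples of Appendix C.

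### B. Future Work

We have not determined the efficient rate when $d\ge4$, $2<q<d+2$ and $p>n^{(3-d)/(2d)}$. In this range, the squared bias of Algorithm 2 can exceed the sampling error of its dissimilarities. We control that bias only in $\ell_2$, which is why (4) contains $\eta$. Rectangular matrices and nonuniform features are also outside our results.

## Appendix A: Proofs of the Upper Bounds

### A. Outline of the Proof

We show that each pilot meets its tolerance with high probability, and then apply (2). Here "with high probability" means outside an event of probability at most $n^{-L}$, where any fixed $L$ can be obtained by enlarging the constants. We arrange a total failure probability of at most $n^{-q}$. The final estimators are bounded, so failure adds at most $2/n$ to $R_q$. This is negligible because $r_0\ge n^{-1/2}$.

At scale $k$, divide $[0,1]^d$ into $k^d$ equal cubes. For $k\in[k_0,k_1]$, we have $nk^{-d}\ge\ell k^2$, and $k_0\to\infty$. For $k=k_2$, we have $nk^{-d}\ge k\gtrsim n^{1/(2d+2)}$. By Chernoff's bound, with high probability, at each scale used, every cube contains at least $2b$ features from each of $U,V,I,J$. We work on this event.

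### B. Bounding the Noise

Put $W=Y-A$. Given the features, its entries are independent and centered, with $\mathbb E|W(u,i)|^j\le j!\,C^jp^{1-j}$ for $j\ge2$. For a fixed matrix $G$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
$$\Big|\sum_{u,i}G(u,i)W(u,i)\Big|\le C\Big(\|G\|_F\sqrt{t/p}+\|G\|_\infty\,t/p\Big). \tag{5}$$

**Lemma 1.** Let $k\in[k_0,k_1]$. Each of the following holds with high probability.

(a) $\|W\|_{\rm op}\lesssim n\sqrt\Delta$.

(b) $|\alpha^\top W_{UI}\beta|\lesssim1/k$ simultaneously for all $\alpha\in\mathcal W_U$ and $\beta\in\mathcal W_I$.

(c) A fixed weighted average of entries of $W$, with weights at most $1/b$, is $O(1/k)$.

*Proof.* The subexponential matrix Bernstein inequality [17, Theorem 6.2], applied to the symmetric dilation of $W$, gives $\|W\|_{\rm op}\lesssim\sqrt{n\ell/p}+\ell/p$. This proves (a).

For (b), it suffices to consider extreme points, which are uniform distributions on $b$ indices. There are at most $n^{2b}$ pairs of these. Apply (5) with $t=Cb\ell$, $\|G\|_F=1/b$ and $\|G\|_\infty=1/b^2$.

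For (c), apply (5) with $t=C\ell$, $\|G\|_F\le b^{-1/2}$ and $\|G\|_\infty\le1/b$.

In both cases the bound is of order $\sqrt{\ell/(bp)}+\ell/(bp)$, and $\ell/(bp)\lesssim k^d\Delta\le k^{-2}$. ∎

### C. Bounding the Errors of the Pilots

**Lemma 2.** With high probability, Algorithm 1 has the following guarantees.

(a) Under the spectral rule with $k\in[k_0,k_1]$,
$$Y_{VI}Q-A_{VI}\in\mathcal K\big(C/k,\ C\sqrt{k^d\Delta}\big).$$

(b) Under the spectral rule with $k=k_0$, or the exhaustive rule with $k=k_1$, every neighbor average is within $C/k$ of the corresponding entry of $A_{VJ}$.

*Proof.* For matrices, $O(1/k)$ is meant entrywise.

**Step 1: feasibility.** Let $Q^\circ\in\mathcal S_I$ average the columns within each cube. Then $A_{UI}(\mathrm{Id}-Q^\circ)=O(1/k)$. Every $Q\in\mathcal S_I$ has operator norm at most one and maps $\mathcal W_I$ into itself. By Lemma 1(a) and (b), $Q^\circ$ satisfies both rules.

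The same facts let us subtract the noise from the constraint satisfied by the chosen $Q$. The spectral rule gives
$$A_{UI}(\mathrm{Id}-Q)=E_1+E_2',\qquad \|E_1\|_\infty\lesssim1/k,\quad \|E_2'\|_{\rm op}\lesssim n\sqrt\Delta. \tag{6}$$
The exhaustive rule gives
$$|\alpha^\top A_{UI}(\mathrm{Id}-Q)\beta|\lesssim1/k\quad\text{for all }\alpha\in\mathcal W_U,\ \beta\in\mathcal W_I. \tag{7}$$
When $k=k_0$, (6) also implies (7), since $|\alpha^\top E_2'\beta|\lesssim n\sqrt\Delta/b\lesssim k^d\sqrt\Delta\le1/k$.

**Step 2: transfer to $V$.** Let $\Gamma$ be the $V\times U$ matrix whose row $v$ is uniform on the rows of $U$ in the same cube as $v$. Its rows belong to $\mathcal W_U$, and
$$A_{VI}=\Gamma A_{UI}+O(1/k),\qquad \|\Gamma\|_F^2\le n/b\lesssim k^d. \tag{8}$$
Given the features, $Q$ is independent of $W_{VI}$. Hence Lemma 1(c) gives $W_{VI}Q=O(1/k)$. Under the spectral rule, (6) and (8) now yield
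$$Y_{VI}Q-A_{VI}=-\Gamma E_2'+O(1/k).$$
Since $\|\Gamma E_2'\|_2\le\|\Gamma\|_F\|E_2'\|_{\rm op}/n\lesssim\sqrt{k^d\Delta}$, this proves (a).

**Step 3: neighbors.** For $j\in J$, let $\beta_j\in\mathcal W_I$ be uniform on the columns of $I$ in the same cube as $j$. By the Lipschitz property, (7) and (8), for all $v\in V$,
$$A(v,j)=A_{vI}\beta_j+O(1/k)=A_{vI}Q\beta_j+O(1/k). \tag{9}$$
If $u$ and $v$ are neighbors, then $(A_{uI}-A_{vI})Q=O(1/k)$, because $W_{VI}Q=O(1/k)$. Thus (9) gives $|A(u,j)-A(v,j)|\lesssim1/k$ for every $j\in J$.

Rows of $V$ in the same cube are neighbors, so each row has at least $b$ neighbors. Given the features, the neighbor sets are independent of $W_{VJ}$. Lemma 1(c) bounds the noise in each neighbor average, which proves (b). ∎

**Lemma 3.** With high probability, the error $E$ of Algorithm 2 satisfies $\|E\|_2^2\lesssim\ell\eta^2$.

*Proof.* If $np^2<C_3\ell$, the claim follows from $|A|\le1$. Otherwise, put $\epsilon=\sqrt{\ell/(np^2)}$ and
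$$\delta(u,v)=\int\big(f(x_u,y)-f(x_v,y)\big)^2dy.$$
With high probability, each pair of rows has at least $np^2/4$ commonly observed columns in $I$. Given the mask and the row features, $\mathrm{dis}(u,v)$ is an average of i.i.d. subexponential variables. Bernstein's and Hoeffding's inequalities give, for all $u\ne v$ in $V$,
$$\mathrm{dis}(u,v)=\delta(u,v)+2\operatorname{Var}N(1,1)+O(\epsilon),$$
$$\frac1{|J|}\sum_{j\in J}\big(A(u,j)-A(v,j)\big)^2=\delta(u,v)+O(\epsilon).$$

Averaging over the other rows in the same cube is a feasible choice of $P$, and $\delta\le k_2^{-2}$ on its support. The variance term contributes equally to the objective of every feasible matrix. By optimality of $P$ and Jensen's inequality,
$$\|A_{VJ}-PA_{VJ}\|_2^2\lesssim k_2^{-2}+\epsilon.$$
The same bound holds for $A_{VJ}-A_{VJ}P'^\top$. Since $\|P\|_{\rm op}\le1$, it also holds for $A_{VJ}-PA_{VJ}P'^\top$.

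Given the features, $(P,P')$ is independent of $W_{VJ}$. As $b^2p\gtrsim k_2^2$, (5) gives $\|PW_{VJ}P'^\top\|_\infty\lesssim\sqrt\ell/k_2$. Adding the bias and the noise proves the claim. ∎

**Lemma 4.** With high probability, the output $\hat B$ of Algorithm 3 satisfies $\hat B-A_{VJ}\in\mathcal K(3\tau,C\sqrt\Delta)$.

*Proof.* Let $B^\circ$ be the candidate whose labels are the true cubes. Each of its averages has bias at most $1/k_2$ and uses at least $b^2$ positions. By (5), $\|B^\circ-A_{VJ}\|_\infty\le\tau$.

The family $\mathcal G$ has at most $n^{4n}$ members, with entries bounded by two. Given the features, it is independent of $W_{VJ}$. By (5) with $t=Cn\ell$,
$$|\langle W_{VJ},G\rangle|\le C_4\big(\sqrt\Delta\,\|G\|_2+\Delta\big)\quad\text{for all }G\in\mathcal G.$$
Hence $B^\circ$ satisfies (3).

Let $G$ be the soft threshold of $\hat B-B^\circ$. Applying (3) to both candidates gives
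$$2\tau\|G\|_1+\|G\|_2^2=\langle\hat B-B^\circ,G\rangle\le2\tau\|G\|_1+2C_4\big(\sqrt\Delta\,\|G\|_2+\Delta\big).$$
Therefore $\|G\|_2\lesssim\sqrt\Delta$. Finally, $\|\hat B-A_{VJ}-G\|_\infty\le3\tau$. ∎

### D. Proof of the Upper Bound in Theorem 1

Let $E=\hat A^{\rm opt}-A$. By (2) and Lemmas 2 and 4, $\|E\|_\infty\lesssim1/k_1$ and $E\in\mathcal K(6\tau,C\sqrt\Delta)$. The matrix $E'=(|E|-6\tau)_+$ therefore has $\|E'\|_\infty\lesssim\Delta^{1/(d+2)}$ and $\|E'\|_2\lesssim\sqrt\Delta$. It follows that
$$\|E\|_q\le6\tau+\|E'\|_\infty^{1-2/q}\|E'\|_2^{2/q}\lesssim\tau+\Delta^{\frac{q+d}{q(d+2)}}\lesssim\sqrt\ell\,\phi_q.\qquad∎$$

### E. Proof of Theorem 3

Let $E=\hat A^{\rm poly}-A$. By (2) and Lemmas 2 and 3,
$$\|E\|_\infty\le C/k_0,\qquad \|E\|_2^2\lesssim\ell\eta^2,\qquad E\in\mathcal K\big(C/j,\,C\sqrt{j^d\Delta}\big)$$
for every dyadic $j\in[k_0,k_1]$. The fraction of entries with $|E|>2C/j$ is thus $O(j^{d+2}\Delta)$. Group the entries dyadically by size, down to size $2C/k$. For each dyadic $k\in[k_0,k_1]$, this gives
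$$\|E\|_q^q\lesssim\min\{k^{-q},\ k^{2-q}\ell\eta^2\}+\Delta\sum_{\substack{k_0\le j\le k\\ j\text{ dyadic}}}j^{d+2-q}. \tag{10}$$
The sum has $O(\ell)$ terms, and $k_1^{-q}\asymp\Delta k_1^{d+2-q}$.

If $q\ge d+2$, take $k=k_1$. Then
$$\|E\|_q^q\lesssim\ell\Delta k_0^{d+2-q}\lesssim\ell\Delta^{\frac{q+d}{2d+2}},$$
so $\|E\|_q\lesssim\ell\psi_q$.

If $q<d+2$, taking $k=k_1$ gives
$$\|E\|_q^q\lesssim\ell\Delta k_1^{d+2-q}\lesssim\ell\Delta^{\frac q{d+2}}. \tag{11}$$
This is the first bound in (4). The second follows from
$$\|E\|_q^q\lesssim\ell^2\,n^{-\frac{q-2}{2d}}\,\eta^2. \tag{12}$$
To prove (12), note that $\sqrt n\,\Delta\le\ell\eta^2$. If $k_1\le n^{1/(2d)}$, use the first inequality of (11). Otherwise, apply (10) with $k$ the largest power of two not exceeding $n^{1/(2d)}$, which lies in $[k_0,k_1]$.

Finally, (4) is $O(\ell\psi_q)$ when $q=2$. It is also $O(\ell\psi_q)$ when $r_0^2\le(np^2)^{-1/2}$, and this condition is equivalent to $p\le n^{(3-d)/(2d)}$. ∎

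## Appendix B: Proof of the Lower Bound in Theorem 1

From now on the noise is standard Gaussian.

### A. A Family of Latent Functions

Let $g(z)=\prod_{j=1}^d\sin(2\pi z_j)$ on $[0,1]^d$. Fix $k$ and put $K=k^d$. For $a\in[K]$, let $g_a$ be $g$ translated and rescaled in its argument to the $a$-th cube, and zero elsewhere. For $\Theta\in\{0,\pm1\}^{K\times K}$, define
$$f(x,y)=\lambda\sum_{a,a'}\Theta(a,a')\,g_a(x)\,g_{a'}(y).$$
This function vanishes on the boundary of each product cube and is $4\pi dk\lambda$-Lipschitz inside it. It is therefore admissible when $\lambda\le1/(4\pi dk)$.

Write $a_u$ for the cube containing $x_u$, and write $g_{a_u}(x_u)=\mu_us_u$ with $\mu_u\in(0,1]$ almost surely and $s_u\in\{\pm1\}$. Reflecting one coordinate reverses the sign of $g$. Hence the label $a_u$, magnitude $\mu_u$ and sign $s_u$ are independent, and the label and sign are uniform. Using primes for columns,
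$$A(u,i)=\lambda\mu_u\mu_i'X(u,i),\qquad X(u,i)=s_us_i'\,\Theta(a_u,a_i'). \tag{13}$$
A lower bound on the risk averaged over a random $\Theta$ is also a lower bound on the worst-case risk.

### B. Two Testing Arguments

Suppose a uniform sign $\omega$ is observed only through $\omega w+\mathcal N(0,\mathrm{Id})$, where $w$ is a known vector of Euclidean length $|w|$. The optimal test errs with probability $\Phi(-|w|)$, where $\Phi$ is the standard normal distribution function. Thus, for any known $\theta$, every estimator $T$ satisfies
$$\mathbb E|T-\omega\theta|^q\ge|\theta|^q\,\Phi(-|w|). \tag{14}$$

Fix $(u,i)$ and take $\lambda=1/(4\pi dk)$. In each step below, we reveal all latent variables except one sign, and we check that $\mathbb E[|w|^2\mid x_u,y_i]\le1$. Markov's inequality and (14) then give
$$\mathbb E|\hat A(u,i)-A(u,i)|^q\ge c\,\mathbb E|A(u,i)|^q.$$

**Step 1: the oracle term.** Let $k=\lceil1/r_0\rceil$, and let $\Theta$ have independent uniform signs. Hide only $\Theta(a_u,a_i')$. This sign affects one block, so
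$$\mathbb E[|w|^2\mid x_u,y_i]\le\lambda^2p(1+n/K)^2\le1.$$
Since $\mathbb E|A(u,i)|^q\asymp\lambda^q$, we obtain $R_q\gtrsim r_0$.

**Step 2: the blind term.** Let $k=\lceil(np)^{1/(d+2)}\rceil$ and $\Theta=\mathrm{Id}$. Hide only $s_i'$. This sign affects column $i$ in the rows with label $a_i'$, so
$$\mathbb E[|w|^2\mid x_u,y_i]\le\lambda^2p(1+n/K)\le1.$$
Now $\mathbb E|A(u,i)|^q\asymp\lambda^q/K\asymp(np)^{-(q+d)/(d+2)}$, which gives the second term of $\phi_q$. ∎

## Appendix C: Proof of Theorem 2

### A. Outline of the Proof

We use (13) with
$$\Lambda=(D\ell)^{20},\qquad \lambda=\frac1{k\Lambda},$$
and one of two choices of $\Theta$.

- *Diagonal:* $\Theta=\mathrm{Id}$. In this case put $\rho=1/K$.
- *Independent:* the entries of $\Theta$ are i.i.d., equal to each of $\pm1$ with probability $\rho/2$ and zero otherwise, where $1/K\le\rho\le1$.

In both cases $X_0=X(1,1)$ is centered and is nonzero with probability $\rho$. By symmetry, it suffices to bound the error of an arbitrary degree-$D$ estimator of $A(1,1)$. Define
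$$\mathrm{Corr}=\sup_F\frac{\mathbb E[FX_0]}{\sqrt{\mathbb EF^2}},$$
where $F$ ranges over scalar estimators of degree at most $D$. The next lemma reduces our task to showing that $\mathrm{Corr}=o(\rho)$.

**Lemma 5.** Let $c_1=(\mathbb E\mu_1)^2$. If $\mathrm{Corr}\le c_1\rho/2$, then every estimator of degree at most $D$ has $R_q\ge c_1\lambda\rho^{1/q}/4$.

*Proof.* Put $R=(\mathbb E|F-A(1,1)|^q)^{1/q}$. Since $q\ge2$, we have $\sqrt{\mathbb EF^2}\le\lambda\sqrt\rho+R$. By Hölder's inequality,
$$c_1\lambda\rho=\mathbb E[A(1,1)X_0]\le\mathrm{Corr}\,(\lambda\sqrt\rho+R)+R\rho^{1-1/q}\le\tfrac12c_1\lambda\rho+2R\rho^{1-1/q}.\qquad∎$$

We use the following form of [12, Theorems 2.2 and 2.7].

**Fact (Schramm and Wein).** Let $(\xi_e)$ be a bounded random vector and $x$ a bounded function of it. For a multiset $\alpha$ of coordinates, let $\kappa_\alpha$ be the joint cumulant of $x$ and $(\xi_e)_{e\in\alpha}$. Every polynomial $F$ of degree at most $D$ in the observations satisfies $(\mathbb E[Fx])^2\le\Sigma\cdot\mathbb EF^2$, in each of two settings.

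- **(G)** The observations are the $\xi_e$ plus independent standard Gaussians, and $\Sigma=\sum_{|\alpha|\le D}\kappa_\alpha^2$.
- **(B)** The observations are conditionally independent Bernoulli$(\xi_e)$ variables with $\xi_e\in[1/4,3/4]$, and $\Sigma=\sum_{|\alpha|\le D}16^{|\alpha|}\kappa_\alpha^2$, where the sum is over sets only.

We will apply this fact conditionally on side information. By the Cauchy–Schwarz inequality, $\mathrm{Corr}^2$ is at most the expectation of the conditional bound.

### B. Bounding the Cumulants

View a multiset of entries as a bipartite multigraph $H$ on rows and columns. Let $H$ have $h$ edges counted with multiplicity, $h'$ distinct edges and $v$ vertices. Write $\kappa(H)$ for the joint cumulant of $(X(e))_{e\in H}$.

**Lemma 6.** If $H$ has a vertex of odd degree, then $\kappa(H)=0$. In addition:

(a) For diagonal $\Theta$, $\kappa(H)=0$ unless $H$ is connected, and $|\kappa(H)|\le h^hK^{1-v}$.

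(b) For independent $\Theta$, $|\kappa(H)|\le h^h\rho$ if $h'=1$. If $h'\ge2$, then
$$|\kappa(H)|\le h^{3h}K^{1-v}(\rho K)^{h'/2}.$$

*Proof.* Reversing the sign attached to a vertex preserves the joint law. If the vertex has odd degree, it also negates the cumulant. This proves the first claim.

**Step 1: a general estimate.** A joint cumulant vanishes when its arguments split into two independent nonempty groups. A cumulant of $j$ variables is also a linear combination, indexed by partitions, of products of moments. The absolute values of the coefficients sum to at most $j^j$.

Suppose $|T_1|,\dots,|T_j|\le1$, and $T_l$ vanishes unless the labels agree along every edge of a graph $\mathcal F_l$. The labels agree along a graph $\mathcal F$ with probability $K^{-\operatorname{rank}\mathcal F}$, where the rank is the number of vertices minus the number of components. Rank is subadditive under unions. Each product of moments is therefore at most $K^{-\operatorname{rank}(\cup_l\mathcal F_l)}$ in absolute value, and
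$$|\kappa(T_1,\dots,T_j)|\le j^jK^{-\operatorname{rank}(\cup_l\mathcal F_l)}. \tag{15}$$

For diagonal $\Theta$, different components of $H$ are independent. Taking the graphs $\mathcal F_l$ to be the individual edges of $H$ proves (a). The case $h'=1$ of (b) holds because every moment is then at most $\rho$ in absolute value.

**Step 2: conditioning.** Let $\Theta$ be independent and $h'\ge2$. Let $\gamma_j$ be the $j$-th cumulant of one entry of $\Theta$. It is zero for odd $j$, and $|\gamma_j|\le j^j\rho$.

Given the labels and signs, the joint cumulant of the variables in a submultiset $S$ of $H$ equals $\gamma_{|S|}T_S$, where
$$T_S=\mathbf 1\{\text{the rows of }S\text{ share a label}\}\,\mathbf 1\{\text{the columns of }S\text{ share a label}\}\prod_{(u,i)\in S}s_us_i'.$$
The law of total cumulance [18] gives
$$\kappa(H)=\sum_\pi\Big(\prod_{S\in\pi}\gamma_{|S|}\Big)\,\kappa(T_S:S\in\pi), \tag{16}$$
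where $\pi$ ranges over the at most $h^h$ partitions of the $h$ edges.

**Step 3: the nonzero terms.** Consider a nonzero term of (16). Every part $S$ has even size. If a part consisted of copies of a single edge, then $T_S=1$. Since $h'\ge2$, there would be another part, and the outer cumulant would vanish. So every part contains at least two distinct edges.

Let $\mathcal F_S$ be the union of a clique on the rows of $S$ and a clique on its columns. Let $z$ be the number of components of $\cup_S\mathcal F_S$ on the $v$ vertices of $H$. Each part $S$ joins one row component to one column component. The resulting graph on $z$ nodes is connected, since otherwise the variables $T_S$ would split into two groups depending on disjoint sets of vertices.

Choose $z-1$ parts that form a spanning tree of this graph. They join distinct pairs of components, so no two contain copies of the same edge of $H$. Hence
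$$|\pi|\ge z-1,\qquad h'\ge2(z-1).$$
By (15), the absolute value of the term is at most
$$h^{2h}\rho^{z-1}K^{z-v}=h^{2h}K^{1-v}(\rho K)^{z-1}\le h^{2h}K^{1-v}(\rho K)^{h'/2},$$
where we used $\rho K\ge1$. Summing over $\pi$ proves (b). ∎

### C. Summing over Multigraphs

Condition on the mask and on all the magnitudes $\mu_u,\mu_i'$. Apply the Fact with $x=X_0$, which is a function of the full signal $A$. Unobserved coordinates may be given signal zero, because replacing $x$ by its conditional expectation given the observed signal changes neither $\mathbb E[Fx]$ nor the cumulants.

For a multiset $\alpha$, let $H$ consist of $\alpha$ and the edge $(1,1)$. The empty multiset contributes zero, so $2\le h\le D+1$. In setting (G), multilinearity gives $|\kappa_\alpha|\le\lambda^{h-1}|\kappa(H)|$. The multiset contributes only if all its entries are observed, which has probability at most $p^{h'-1}$.

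For given $h$ and $v$, there are at most $(2n)^{v-2}(2h)^{2h}$ multisets. There are at most $2h^2$ choices of $(v,h')$. Apart from $n^{v-2}$, these counts and the squared prefactors of Lemma 6 contribute at most $C^hh^{8h}$. Since $h\le2(h-1)$ and $h\le2D$, for large $n$ we have
$$C^hh^{8h}\ell^{2(h-1)}\le\Lambda^{h-1}.$$
In each case below, we show that the product of the remaining factors is at most
$$C^h\ell^{2(h-1)}\,\rho^2\,\Lambda^{-2(h-1)}. \tag{17}$$
The whole sum is then at most $\rho^2\sum_{h\ge2}\Lambda^{-(h-1)}=o(\rho^2)$, uniformly in $D$.

**Case 1: isolated blocks.** Take diagonal $\Theta$ and $k=\lceil(np)^{1/(2d+2)}\rceil$, so that $np/K^2\le k^2$. Use (G). A connected $H$ has $v-2\le h'-1\le h-1$. The remaining factors are at most
$$n^{v-2}p^{v-2}\lambda^{2(h-1)}K^{2-2v}=\rho^2\Big(\frac{np}{K^2}\Big)^{v-2}\lambda^{2(h-1)}\le\rho^2\Lambda^{-2(h-1)}.$$
Lemma 5 gives, for every $p$,
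$$R_q\gtrsim\Lambda^{-1}(np)^{-\frac{q+d}{2q(d+1)}}. \tag{18}$$

**Case 2: sparse blocks with $\sqrt n$ types.** Suppose $p>n^{(2-d)/(2d)}$, which forces $d\ge3$. Take independent $\Theta$ with
$$k=\lceil n^{1/(2d)}\rceil,\qquad \rho=\frac{k^2}{pK}.$$
Then $K^2\ge n$ and $1/K\le\rho\le1$. Use (G). If $h'=1$, the remaining factors are at most $\rho^2\lambda^{2(h-1)}$. If $h'\ge2$, they are at most
$$n^{v-2}p^{h'-1}\lambda^{2(h-1)}K^{2-2v}(\rho K)^{h'}\le\frac\rho K\,(p\rho K)^{h'-1}\lambda^{2(h-1)}\le\rho^2\Lambda^{-2(h-1)},$$
because $p\rho K=k^2$. Lemma 5 gives
$$R_q\gtrsim\Lambda^{-1}\,n^{-\frac{q-2}{2dq}}(np^2)^{-\frac1{2q}}. \tag{19}$$

**Case 3: dense blocks.** Suppose $p\le n^{(2-d)/(2d)}$. Take independent $\Theta$ with $\rho=1$ and $k=\lceil(np)^{1/(d+2)}\rceil$. Then $K^2\le Cn$ and $np/K\le k^2$.

Here we first eliminate repeated edges by conditioning also on all the absolute values $|Z(e)|$. Since $|X(e)|=1$, each $|A(e)|$ is determined by the magnitudes. The additional conditioning therefore leaves the law of $X$ unchanged. Given $X$ as well, the indicators $\mathbf 1\{Z(e)>0\}$ are independent, with means
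$$\tfrac12\big(1+\theta_eX(e)\big),\qquad \theta_e=\tanh\big(|A(e)|\,|Z(e)|\big).$$
An estimator of degree at most $D$ in $Z$ is now a polynomial of degree at most $D$ in these indicators.

The event $\max_e|Z(e)|>\ell$ has probability $o(1)$, and on it we bound the conditional squared correlation by one. Outside it, $\theta_e\le\lambda\ell\le1/2$, so (B) applies. A set $\alpha$ is fully observed with probability $p^{h-1}$, in which case it contributes at most $(4\lambda^2\ell^2)^{h-1}\kappa(H)^2$.

In a nonzero term, all degrees are at least two, so $v\le h$. Lemma 6(b) gives $|\kappa(H)|\le h^{3h}K^{1-v+h/2}$. This also covers $h'=1$, where $h=v=2$. Apart from $(4\ell^2)^{h-1}$, the remaining factors are at most
$$n^{v-2}(p\lambda^2)^{h-1}K^{2-2v+h}\le\Big(\frac{Cn}K\Big)^{h-2}(p\lambda^2)^{h-1}\le C^h\Lambda^{-2(h-1)}.$$
This verifies (17), so $\mathrm{Corr}=o(1)$. Lemma 5 gives
$$R_q\gtrsim\Lambda^{-1}(np)^{-\frac1{d+2}}. \tag{20}$$

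For $q\ge d+2$, the theorem is (18). For $q<d+2$, one of (19) and (20) applies, and Appendix B supplies the term $r_0$. This proves Theorem 2. ∎
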